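# U-Shaped Theta Series Ratios: Elementary Proofs and the Case of Binary Self-Dual Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *theta series ratio* of a volume-one lattice compares its theta series, and hence its *flatness factor*, with that of $\mathbb Z^n$. The main theorem of Bollauf and Lin states that if this ratio is *U-shaped* for a unimodular lattice, then it is at most one and is smallest at $\tau=1$. Their proof rests on Hecke's structure theorem for theta series. We give a short proof that needs only Poisson summation and applies to every volume-one lattice with a U-shaped ratio. We also replace the two inductions with which they verify the U-shape by Taylor's formula and the binomial theorem. Finally, we use the FKG inequality to show that the hypothesis holds for every Construction A lattice from a binary self-dual code. This proves the Belfiore–Solé conjecture for that family.

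## I. Introduction

A *lattice* $\Lambda\subset\mathbb R^n$ is the set of integer combinations of a basis of $\mathbb R^n$. Its *volume* is the absolute determinant of that basis, and it is *unimodular* if it equals its dual $\Lambda^\star$. For a lattice of volume one and $\tau>0$, the *theta series* and the *theta series ratio* are
$$
\Theta_\Lambda(i\tau)=\sum_{\boldsymbol\lambda\in\Lambda}e^{-\pi\tau\|\boldsymbol\lambda\|^2},
\qquad
\Delta_\Lambda(\tau)=\frac{\Theta_\Lambda(i\tau)}{\Theta_{\mathbb Z^n}(i\tau)}.
$$

The theta series determines the *flatness factor*, which controls information leakage on the Gaussian wiretap channel [2]. It also determines the *smoothing parameter* of lattice-based cryptography [3]. Two conjectures describe how a unimodular lattice compares with $\mathbb Z^n$. The first is a special case of a question of Regev and Stephens-Davidowitz [4]. The second is due to Belfiore and Solé [5].

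**Conjecture 1 (Upper bound).** *If $\Lambda$ is unimodular, then $\Delta_\Lambda(\tau)\le 1$ for all $\tau>0$.*

**Conjecture 2 (Global minimum).** *If $\Lambda$ is unimodular, then $\Delta_\Lambda(\tau)\ge\Delta_\Lambda(1)$ for all $\tau>0$.*

Conjecture 2 has been verified for the known extremal even unimodular lattices [6] and, one code at a time, for many Construction A lattices [7]. Kominers proved Conjecture 1 for $n\le32$ [8] and for all Construction A lattices from binary self-dual codes [9]. The latter proof is a short sum-of-squares identity, which does not locate the minimum. Shi, Dai, and Solé [10] proved Conjecture 1 for extremal lattices, and on average over certain ensembles of codes over $\mathbb Z_4$ and $\mathbb Z_6$.

Bollauf and Lin [1] treat the two conjectures together. They write $\Delta_\Lambda$ as a function of a variable $t(\tau)\in(0,1)$. Their main theorem [1, Th. 2] says that both conjectures hold for $\Lambda$ if this function is U-shaped around $1/\sqrt2$. The final deduction is short, but it relies on Hecke's theorem [11, Ch. 7, Th. 7], on a change of basis in the resulting expansion, and on the bijectivity of $t(\tau)$ from [7]. We show that none of these is needed. Our contributions are as follows.

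1. We prove [1, Th. 2] from Poisson summation alone (Theorem 1 and Corollary 1). We keep the idea of [1] that a U-shaped function is bounded by its end values, but we obtain those values directly as limits. Unimodularity and differentiability then become unnecessary.
2. We derive the coefficient test of [1, Th. 3] from Taylor's formula, using about half of its conditions (Theorem 2).
3. We prove the U-shape for every Construction A lattice from a binary self-dual code (Theorem 3). To our knowledge, this and the resulting case of Conjecture 2 are new. The resulting case of Conjecture 1 is the theorem of [9].
4. We prove the result on random self-dual codes [1, Th. 6], which has the longest proof in [1], from one binomial expansion (Theorem 4). This proof does not use Theorem 3.

For general unimodular lattices the U-shape remains a hypothesis, as it is in [1].

## II. Preliminaries

### A. Notation

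We write $[1:n]=\{1,\dots,n\}$, and $\operatorname{wt}(\mathbf c)$ for the Hamming weight of $\mathbf c\in\mathbb F_2^n$. The all-ones word is $\mathbf 1$. Throughout,
$$
t_0=1/\sqrt2,\qquad y_0=\sqrt2-1,\qquad h(t)=t^4-t^2+1=\tfrac34+\bigl(t^2-\tfrac12\bigr)^2 .
$$
With $q=e^{-\pi\tau}$, the Jacobi theta functions are
$$
\vartheta_2(i\tau)=\sum_{u\in\mathbb Z+\frac12}q^{u^2},\qquad
\vartheta_3(i\tau)=\sum_{u\in\mathbb Z}q^{u^2},\qquad
\vartheta_4(i\tau)=\sum_{u\in\mathbb Z}(-1)^uq^{u^2}.
$$
Thus $\Theta_{\mathbb Z^n}=\vartheta_3^n$. As in [1], we put $t(\tau)=\vartheta_4^2(i\tau)/\vartheta_3^2(i\tau)$.

### B. Lattices and Codes

For a lattice of volume one, Poisson summation [11, Ch. 4, eq. (19)] gives
$$
\Theta_\Lambda(i/\tau)=\tau^{n/2}\,\Theta_{\Lambda^\star}(i\tau).\tag{1}
$$
The following facts are classical. We include a proof to show that they need nothing beyond (1).

**Lemma 1.** *We have $0<t(\tau)<1$ and $t(1)=t_0$. Moreover, $t(\tau)\to1$ and $t(1/\tau)\to0$ as $\tau\to\infty$.*

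*Proof.* Let $a=\vartheta_3(2i\tau)$, $b=\vartheta_2(2i\tau)$, and $y=y(\tau)=b/a>0$. For $(u,v)\in\mathbb Z^2$, the pair $(\frac{u+v}2,\frac{u-v}2)$ has half the squared norm of $(u,v)$. It runs over $\mathbb Z^2$ when $u+v$ is even and over $(\mathbb Z+\frac12)^2$ when $u+v$ is odd. Hence
$$
\vartheta_3^2(i\tau)=a^2+b^2,\qquad \vartheta_4^2(i\tau)=a^2-b^2,\qquad t=\frac{1-y^2}{1+y^2}.\tag{2}
$$
Also $1+y(\tau)=\vartheta_3(i\tau/2)/\vartheta_3(2i\tau)$, so (1) for $\mathbb Z$ gives
$$
\bigl(1+y(\tau)\bigr)\bigl(1+y(1/\tau)\bigr)=2 .
$$
Therefore $0<y<1$ and $y(1)=y_0$. As $\tau\to\infty$ we have $y(\tau)\to0$, and so $y(1/\tau)\to1$. Substituting in (2) gives the claims. ∎

A binary linear code $\mathcal C$ of length $n=2k$ is *self-dual* if $\mathcal C=\mathcal C^\perp$. It then has $2^k$ words, all of even weight, and it contains $\mathbf 1$. Its *weight enumerator* and its unimodular *Construction A* lattice are
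$$
W_{\mathcal C}(X,Y)=\sum_{\mathbf c\in\mathcal C}X^{n-\operatorname{wt}(\mathbf c)}Y^{\operatorname{wt}(\mathbf c)},
\qquad
\Lambda_{\mathrm A}(\mathcal C)=\tfrac1{\sqrt2}(\mathcal C+2\mathbb Z^n).
$$
Summing one coordinate at a time gives $\Theta_{\Lambda_{\mathrm A}(\mathcal C)}(i\tau)=W_{\mathcal C}(a,b)$. By (2), we get $\Delta_{\Lambda_{\mathrm A}(\mathcal C)}(\tau)=F_{\mathcal C}(t(\tau))$, where
$$
F_{\mathcal C}(t)=2^{-k}\,W_{\mathcal C}\bigl(\sqrt{1+t},\sqrt{1-t}\bigr)=\frac{W_{\mathcal C}(1,y)}{(1+y^2)^k}
\quad\text{for } t=\frac{1-y^2}{1+y^2},\ \ 0<y<1.\tag{3}
$$

## III. Theta Series Ratio of Volume-One Lattices

**Definition 1.** A function $f\colon(0,1)\to\mathbb R$ is *U-shaped* if it is nonincreasing on $(0,t_0]$ and nondecreasing on $[t_0,1)$. It is *strictly U-shaped* if it is differentiable and $f'(t)$ has the sign of $t-t_0$.

The strict notion is the one in [1], read on the open interval. The endpoint $t=0$ must be left out, since every polynomial in $h(t)$ has derivative zero there.

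**Theorem 1.** *Let $\Lambda$ be a lattice of volume one, and suppose that $\Delta_\Lambda(\tau)=f(t(\tau))$ for all $\tau>0$, where $f$ is U-shaped. Then*
$$
f(t_0)=\Delta_\Lambda(1)\le\Delta_\Lambda(\tau)\le1\qquad\text{for all }\tau>0.
$$

*Proof.* The function $f$ is smallest at $t_0=t(1)$, which gives the lower bound.

As $\sigma\to\infty$, the theta series of any lattice at $i\sigma$ tends to $1$, the term of the zero vector. Together with (1), this gives
$$
\Delta_\Lambda(\sigma)\to1,\qquad \Delta_\Lambda(1/\sigma)=\Delta_{\Lambda^\star}(\sigma)\to1 .
$$
Fix $s\in(0,1)$. By Lemma 1, $t(1/\sigma)<s<t(\sigma)$ for all large $\sigma$. On a closed subinterval, a U-shaped function is largest at an endpoint. Hence
$$
f(s)\le\max\{\Delta_\Lambda(1/\sigma),\Delta_\Lambda(\sigma)\},
$$
and letting $\sigma\to\infty$ gives $f(s)\le1$. ∎

In [1], $f_\Lambda$ denotes the polynomial $\sum_{r=0}^{\ell}m_rh(t)^r$, with $\ell=\lfloor n/8\rfloor$, that satisfies $\Delta_\Lambda(\tau)=f_\Lambda(t(\tau))$. The main theorem of [1] is the case $f=f_\Lambda$.

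**Corollary 1 ([1, Th. 2]).** *Let $\Lambda$ be an $n$-dimensional unimodular lattice whose $f_\Lambda$ is U-shaped. Then $\Delta_\Lambda$ attains its global minimum at $\tau=1$, and for all $\tau>0$,*
$$
\vartheta_3^n(i\tau)\sum_{r=0}^{\ell}m_r\Bigl(\frac34\Bigr)^r\le\Theta_\Lambda(i\tau)\le\vartheta_3^n(i\tau).
$$

*Proof.* Apply Theorem 1 and use $h(t_0)=3/4$. ∎

Hecke's theorem explains why every unimodular lattice has coefficients $m_r$. It plays no part in the implication, where the $m_r$ only serve to write down the number $f_\Lambda(t_0)$.

**Remark 1.** If $f$ in Theorem 1 is strictly U-shaped, then it has no maximum on $(0,1)$, so $\Delta_\Lambda(\tau)<1$ for all $\tau$. The minimizer $\tau=1$ is then also unique. Indeed, Jacobi's product formulas [11, Ch. 4, §4.1] give $t(\tau)=\prod_{j\ge1}\bigl(\frac{1-q^{2j-1}}{1+q^{2j-1}}\bigr)^4$, which is strictly increasing in $\tau$.

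### A. A Sufficient Condition on the Coefficients

Write $f_\Lambda=p\circ h$, where $p(x)=\sum_{r=0}^\ell m_rx^r$. The test in [1, Th. 3] asks that certain sums $\mu_j$ and $\nu_j$ be positive for all $j\in[1:\ell-1]$. These sums are the derivatives
$$
\mu_j=p^{(j)}(3/4),\qquad \nu_j=p^{(j)}(1).
$$
Only the last of the $\nu_j$ is needed.

**Theorem 2.** *Let $\ell\ge2$. If $\mu_1,\dots,\mu_{\ell-1}$ and $\nu_{\ell-1}$ are positive, then $p\circ h$ is strictly U-shaped.*

*Proof.* The affine function $p^{(\ell-1)}$ is positive at $3/4$ and at $1$, and hence between them. For $x\in[3/4,1]$, Taylor's formula gives a point $\xi\in[3/4,x]$ with
$$
p'(x)=\sum_{j=1}^{\ell-2}\mu_j\frac{(x-3/4)^{j-1}}{(j-1)!}+p^{(\ell-1)}(\xi)\frac{(x-3/4)^{\ell-2}}{(\ell-2)!}>0 .
$$
Since $h$ maps $(0,1)$ into $[3/4,1]$, the derivative of $p\circ h$ has the sign of $h'(t)=2t(2t^2-1)$. ∎

**Remark 2.** For $\ell=1$ the test is empty. Comparing coefficients of $q$ gives $16m_1=2n-N_1$, where $N_1$ counts the unit vectors of $\Lambda$. Two such vectors are equal, opposite, or orthogonal. So $m_1>0$ and $f_\Lambda$ is strictly U-shaped, unless $\Lambda\simeq\mathbb Z^n$, in which case $f_\Lambda=1$.

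### B. Construction A Unimodular Lattices

For binary self-dual codes, no test is needed.

**Theorem 3.** *Let $\mathcal C$ be a binary self-dual code of length $n=2k$. Either $\Lambda_{\mathrm A}(\mathcal C)\simeq\mathbb Z^n$ and $F_{\mathcal C}=1$, or $F_{\mathcal C}$ is strictly U-shaped. In both cases, $\Lambda_{\mathrm A}(\mathcal C)$ satisfies Conjectures 1 and 2.*

The proof uses one standard correlation inequality.

**Lemma 2 (FKG inequality [12]).** *Let $P$ be a strictly positive probability distribution on the subsets of a finite set, with $P(S\cup T)P(S\cap T)\ge P(S)P(T)$ for all $S,T$. Then any two real functions that are nondecreasing under inclusion have nonnegative covariance under $P$.*

We examine one coordinate at a time. For a self-dual code $\mathcal C$, a coordinate $j\in[1:n]$, and $0<y<1$, let
$$
A_j(y)=\sum_{\mathbf c\in\mathcal C:\,c_j=0}y^{\operatorname{wt}(\mathbf c)},\qquad
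B_j(y)=\sum_{\mathbf c\in\mathcal C:\,c_j=1}y^{\operatorname{wt}(\mathbf c)-1},\qquad
R_j=\frac{B_j}{A_j}.
$$
The code $\{00,11\}$, which gives $\mathbb Z^2$, has $R_j(y)=y$. The next two lemmas show that in general $R_j$ meets this line at $y_0$ and can only cross it upward.

**Lemma 3.** *For every binary self-dual code, $R_j(y_0)=y_0$.*

*Proof.* For $\phi\colon\mathbb F_2\to\mathbb R$, put $\hat\phi(u)=(\phi(0)+(-1)^u\phi(1))/\sqrt2$. The sum $\sum_{\mathbf c\in\mathcal C}(-1)^{\langle\mathbf c,\mathbf x\rangle}$ equals $2^k$ for $\mathbf x\in\mathcal C$ and vanishes otherwise. Expanding the products therefore gives the MacWilliams identity
$$
\sum_{\mathbf c\in\mathcal C}\prod_{m=1}^n\hat\phi_m(c_m)=\sum_{\mathbf c\in\mathcal C}\prod_{m=1}^n\phi_m(c_m).
$$
The transform fixes the function with values $(1,y_0)$ and negates the function with values $(y_0,-1)$. Use the second at coordinate $j$ and the first elsewhere. The identity then says that $y_0A_j(y_0)-B_j(y_0)$ equals its own negative. ∎

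The next lemma adapts the Moore–Shannon inequality for relay networks [13], together with its standard covariance proof [14, Sec. 2.5]. The expansion over subsets is that of Fortuin and Kasteleyn [15], whose counterpart for codes is due to Greene [16].

**Lemma 4.** *For every binary self-dual code, $0<R_j<1$ on $(0,1)$, and the following function is nondecreasing there:*
$$
Q_j(y)=\frac{R_j(y)}{1-R_j(y)}\cdot\frac{1-y}{y}.
$$

*Proof.* Let $J=[1:n]\setminus\{j\}$ and $w=y/(1-y)$. For $S\subseteq J$, let $\mathcal C_S$ be the subcode supported in $S$. The codewords with $c_j=1$ and support in $S\cup\{j\}$ either form a coset of $\mathcal C_S$ or do not exist. Put $\chi(S)=1$ in the first case and $\chi(S)=0$ in the second.

For $T\subseteq J$, the binomial theorem gives $y^{|T|}=(1-y)^{n-1}\sum_{T\subseteq S\subseteq J}w^{|S|}$. Apply this to the part of each codeword's support that lies in $J$. We obtain
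$$
A_j=(1-y)^{n-1}\sum_{S\subseteq J}w^{|S|}|\mathcal C_S|,\qquad
B_j=(1-y)^{n-1}\sum_{S\subseteq J}w^{|S|}|\mathcal C_S|\,\chi(S).
$$
Thus $R_j$ is the mean of $\chi$ under the distribution $P(S)\propto w^{|S|}|\mathcal C_S|$. All weights are even, so $\chi(\emptyset)=0$. Also $\mathbf 1\in\mathcal C$, so $\chi(J)=1$. Hence $0<R_j<1$.

We have $\mathcal C_S\cap\mathcal C_T=\mathcal C_{S\cap T}$ and $\mathcal C_S+\mathcal C_T\subseteq\mathcal C_{S\cup T}$. It follows that $|\mathcal C_{S\cup T}||\mathcal C_{S\cap T}|\ge|\mathcal C_S||\mathcal C_T|$, so Lemma 2 applies to $P$. The function $\chi$ is nondecreasing. So is $|S|-\chi(S)$, because adding an element raises $\chi$ by at most one. Therefore
$$
w\frac{dR_j}{dw}=\operatorname{Cov}(\chi,|S|)\ge\operatorname{Cov}(\chi,\chi)=R_j(1-R_j).
$$
This says that $\log Q_j=\log\frac{R_j}{1-R_j}-\log w$ is nondecreasing in $w$, and hence in $y$. ∎

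*Proof of Theorem 3.* Lemma 3 gives $Q_j(y_0)=1$. By Lemma 4,
$$
R_j(y)\le y\ \text{ for } y\le y_0,\qquad R_j(y)\ge y\ \text{ for } y\ge y_0 .\tag{4}
$$
Let $W(y)=W_{\mathcal C}(1,y)$ and $g(y)=W(y)/(1+y^2)^k$. We have $W'=\sum_jB_j$, and $W=A_j+yB_j$ for each $j$. Hence
$$
\frac{g'(y)}{g(y)}=\sum_{j=1}^n\Bigl(\frac{R_j}{1+yR_j}-\frac{y}{1+y^2}\Bigr)=\sum_{j=1}^n\frac{R_j-y}{(1+yR_j)(1+y^2)}.\tag{5}
$$
By (4), every term is nonpositive for $y\le y_0$ and nonnegative for $y\ge y_0$.

Suppose that $g'(y_1)=0$ for some $y_1\in(0,1)\setminus\{y_0\}$. Then every term of (5) vanishes at $y_1$, so $Q_j(y_1)=1$ for all $j$. By monotonicity, $Q_j=1$ between $y_0$ and $y_1$, and $g'$ vanishes on that interval. Since $g$ is rational, it is identically $g(0)=1$. Thus $W=(1+y^2)^k$, and $\mathcal C$ has $k$ words of weight two. These words are mutually orthogonal, so their supports $\{j,j'\}$ partition $[1:n]$. The vectors $(\mathbf e_j\pm\mathbf e_{j'})/\sqrt2$ then form an orthonormal basis of $\Lambda_{\mathrm A}(\mathcal C)$.

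Otherwise, $g'(y)$ has the sign of $y-y_0$ throughout $(0,1)$. The map $y\mapsto(1-y^2)/(1+y^2)$ is a bijection of $(0,1)$ with negative derivative, and it sends $y_0$ to $t_0$. By (3), $F_{\mathcal C}$ is strictly U-shaped.

In both cases, Theorem 1 gives the two conjectures. ∎

**Example 1.** For the $[8,4,4]$ extended Hamming code, $A_j=1+7y^4$ and $B_j=7y^3+y^7$. Hence
$$
B_j-yA_j=y(1-y^2)(y^2-y_0^2)(y_0^{-2}-y^2),
$$
which has the sign required by (4).

## IV. On the Average over Binary Self-Dual Codes

Let $\mathsf C$ be uniformly distributed over the binary self-dual codes of length $n=2k$. The U-shape of $\bar F=\mathbb E[F_{\mathsf C}]$ follows by averaging Theorem 3, but it also has a direct proof. The last step of that proof, which pairs $u^j$ with $(1-u)^j$, is also used in [10, Sec. 4.2] for an average over $\mathbb Z_4$-codes.

**Theorem 4 ([1, Th. 6]).** *The function $\bar F$ is constant for $k\le3$ and strictly U-shaped for $k\ge4$. The expected ratio is smallest at $\tau=1$, and for all $\tau>0$,*
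$$
\frac{(\sqrt2+1)^k+(\sqrt2-1)^k}{2^{k/2}(2^{k-1}+1)}\le\mathbb E\bigl[\Delta_{\Lambda_{\mathrm A}(\mathsf C)}(\tau)\bigr]\le1 .
$$

*Proof.* We first recall the classical mean weight enumerator [17]. Let $\mathbf v\ne\mathbf 0,\mathbf 1$ have even weight. The self-dual codes containing $\mathbf v$ correspond to the maximal isotropic subspaces of $\{\mathbf 1,\mathbf v\}^\perp/\operatorname{span}\{\mathbf 1,\mathbf v\}$. This is a symplectic space of dimension $n-4$, so their number does not depend on $\mathbf v$. Hence $\Pr[\mathbf v\in\mathsf C]=(2^k-2)/(2^{n-1}-2)=1/(2^{k-1}+1)$, and
$$
(2^{k-1}+1)\,\mathbb E[W_{\mathsf C}(X,Y)]=2^{k-1}(X^n+Y^n)+\tfrac12\bigl((X+Y)^n+(X-Y)^n\bigr).
$$

Put $X=\sqrt{1+t}$, $Y=\sqrt{1-t}$, and $s=\sqrt{1-t^2}$, so that $(X\pm Y)^2=2(1\pm s)$. By (3) and the binomial theorem,
$$
\begin{aligned}
(2^{k-1}+1)\,\bar F(t)&=\tfrac12\bigl[(1+t)^k+(1-t)^k+(1+s)^k+(1-s)^k\bigr]\\
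&=\sum_{j=0}^{\lfloor k/2\rfloor}\binom{k}{2j}\bigl[u^j+(1-u)^j\bigr],\qquad u=t^2 .
\end{aligned}\tag{6}
$$
The terms with $j\le1$ are constant. For $j\ge2$, the derivative $j(u^{j-1}-(1-u)^{j-1})$ has the sign of $u-\frac12$. This proves the first claim.

It follows that $\bar F(t_0)\le\bar F(t)\le\bar F(0)=\bar F(1)=1$. Finally, $t(1)=t_0$, and the first line of (6) at $t=s=t_0$ gives the stated constant. ∎

## V. Implications for the Flatness Factor

The flatness factor of a volume-one lattice is $\epsilon_\Lambda(\tau)=\tau^{n/2}\Theta_\Lambda(i\tau)-1$ [2, Prop. 2]. Consequently,
$$
1+\epsilon_\Lambda(\tau)=\Delta_\Lambda(\tau)\bigl(1+\epsilon_{\mathbb Z^n}(\tau)\bigr).
$$
Under the hypothesis of Theorem 1, we therefore have $\epsilon_\Lambda(\tau)\le\epsilon_{\mathbb Z^n}(\tau)$ for all $\tau>0$. For codes, Theorem 3 and (3) at $y=y_0$ give an unconditional statement.

**Corollary 2.** *For every binary self-dual code $\mathcal C$ of length $n=2k$ and every $\tau>0$,*
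$$
\frac{W_{\mathcal C}(1,\sqrt2-1)}{(4-2\sqrt2)^k}\le\frac{1+\epsilon_{\Lambda_{\mathrm A}(\mathcal C)}(\tau)}{1+\epsilon_{\mathbb Z^n}(\tau)}\le1,
$$
*with equality on the left at $\tau=1$.*

In particular, the *secrecy gain* $\sup_{\tau>0}1/\Delta_{\Lambda_{\mathrm A}(\mathcal C)}(\tau)$ is given by a single evaluation of the weight enumerator.

## VI. Conclusion and Future Directions

The passage from a U-shaped ratio to Conjectures 1 and 2 needs only Poisson summation, and it is valid for all lattices of volume one. For Construction A lattices from binary self-dual codes, the U-shape itself follows from the MacWilliams identity and the FKG inequality.

We have not proved either conjecture for arbitrary unimodular lattices. Lemma 4 depends on the binary coordinates of the code. A natural next step is to seek an analogue for self-dual codes over $\mathbb Z_4$, where [10] leaves the upper bound for individual codes open.
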